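# Interventional KL Divergence Is a Cut Function up to Dimension-Free Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Two Markov equivalent DAGs fit the same observational distribution but can disagree about interventions. We ask how the size of this disagreement depends on the intervention target. For positive discrete networks of bounded indegree, we prove that the interventional KL divergence is, up to constant factors, the total weight of the reversed edges that the target cuts. The weights are explicit conditional mutual informations, and the constants do not depend on the number of variables. It follows that a weighted-majority learner predicts an unseen intervention to KL error $\varepsilon$ once each undirected edge that it cuts has been cut in $O(\log|\mathrm{MEC}|/\varepsilon)$ randomized samples. This rate is optimal in the worst case and needs neither faithfulness nor a structural margin. For bounded-degree networks that are not Markov equivalent, we prove a transfer inequality with polynomial loss.

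## 1 Introduction

Observational data determine a causal DAG at best up to its Markov equivalence class (MEC) [Verma and Pearl, 1990]. The remaining edges are oriented by experiments, and the classical theory of these experiments is combinatorial. A target set *cuts* an edge if it contains exactly one endpoint. Under faithfulness, targets that cut every undirected edge identify the graph [Eberhardt et al., 2005, Hauser and Bühlmann, 2012, Hyttinen et al., 2013].

With finitely many samples, an edge can be too weak to orient, and a more useful goal is to predict experiments that have not been run. Bhattacharyya, George John, Sen and Yadati [2026] give an efficient Randomized Weighted Majority (RWM) algorithm over an MEC and prove such a guarantee for it. Their proof first recovers the graph exactly. The bound therefore grows as $1/(\Delta\varepsilon)^2$, where the *margin* $\Delta$ measures how well the training experiments expose the best wrong DAG. One nearly absent edge makes $\Delta$ tiny, although reversing that edge barely changes any prediction.

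**The Divergence as a Set Function.** Fix two Markov equivalent DAGs and one observational distribution. Each target $I$ gives a number, the KL divergence between the two predictions for an intervention on $I$. *What kind of set function is this?* In particular, can it be small on a family of targets that cuts every edge and large elsewhere? We show that, up to constants, it is the cut function of a weighted graph.

### 1.1 Main Contributions

1. **A Cut Formula:** For every target, the interventional KL divergence is within a constant factor of an explicit weighted cut. The constant depends only on the indegree and a positivity parameter. Outdegrees are unrestricted.
2. **Margin-Free Generalization:** The error of RWM on an unseen target is controlled by how often the edges it cuts were cut in training, even when training targets are adversarial. We give a matching lower bound.
3. **Transfer Beyond the Equivalence Class:** Two arbitrary positive bounded-degree networks that are close observationally and on a separating family of experiments are close under all interventions, with polynomial loss.

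### 1.2 Contrast with Identification-Based Approaches

The closest earlier results describe when the divergence is zero. By the criterion of Hauser and Bühlmann [2012], two Markov equivalent DAGs remain equivalent given an additional target exactly when it cuts no reversed edge. Under faithfulness, Wildberger et al. [2023] give conditions under which their interventional KL divergence vanishes only for equal models. Our theorem determines the size of the divergence, without faithfulness.

The finite-sample bound of Zhou et al. [2024], like that of Bhattacharyya et al. [2026], depends on a minimum divergence between competing orientations. Mazaheri et al. [2026] weaken faithfulness but still aim to identify the graph. Khanzadeh et al. [2026] certify agreement between candidate models by querying interventions until the survivors agree. Acharya et al. [2018] control all interventions with no margin or positivity assumption. Their two models must be networks on a common DAG, however, and their experiments are specially designed. Here the models orient edges in opposite ways and the targets are arbitrary.

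## 2 Technical Overview

### 2.1 The Setting

Fix integers $d\ge1$ and $k\ge2$, and a real $0<\alpha\le 1/k$. A distribution $P$ on $[k]^n$ is **$\alpha$-positive** if $P(x_v\mid x_S)\ge\alpha$ for all $x$, all $v$, and all $S\not\ni v$ with $|S|\le d$. A Bayesian network whose table entries are at least $\alpha_0$ is $\alpha_0^{d+1}$-positive. Dependences may be arbitrarily weak or absent.

An intervention $(I,q)$ sets each $v\in I$ independently according to a distribution $q_v$. It is **fixed** if every $q_v$ is a point mass. It is **randomized** if every entry of every $q_v$ is at least $\alpha$, as with uniform values. A DAG $D$ predicts the distribution

$$P_{D,I,q}(x)=\prod_{v\in I}q_v(x_v)\prod_{v\notin I}P\big(x_v\mid x_{\mathsf{Pa}_D(v)}\big).$$

### 2.2 The Cut Formula

Let $G$ and $D$ be Markov equivalent. An edge $e=(t,s)$ is **reversed** if $t\to s$ in $G$ and $s\to t$ in $D$. Its weight is the conditional mutual information under $P$,

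$$w_e=\mathrm{I}\big(X_s;X_t\mid X_{\mathsf{Pa}_G(s)\cap\mathsf{Pa}_D(t)}\big).$$

Let $\mathrm{cut}(I)$ be the total weight of the reversed edges cut by $I$.

**Theorem 2.1 (Cut Formula).** *There is a constant $K=K(d,\alpha)\ge1$, with $K\le\alpha^{-O(d^3)}$, such that the following holds for every $n$. Let $P$ be $\alpha$-positive, and let $G,D$ be Markov equivalent DAGs of indegree at most $d$. For every randomized intervention $(I,q)$,*

$$K^{-1}\,\mathrm{cut}(I)\;\le\; d_{\mathrm{KL}}\big(P_{G,I,q}\,\|\,P_{D,I,q}\big)\;\le\;K\,\mathrm{cut}(I).$$

*The upper bound also holds for every fixed intervention.*

Thus a randomized target and its complement distinguish $G$ from $D$ equally well, up to the factor $K^2$. If some randomized experiments together cut all reversed edges, then every fixed intervention has divergence at most $K^2$ times the sum of theirs.

The log-likelihood ratio is a signed sum with one term of size about $\sqrt{w_e}$ for each reversed edge that is cut. For the upper bound we must show that these terms do not accumulate at first order. For the lower bound we must show that they do not cancel. Section 3 describes the structure that gives both.

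**Remark 2.2 (The hypotheses are needed).** Let $d\ge2$ and $\gamma\le1/2$. Take independent Bernoulli$(\gamma)$ variables $z_1,\dots,z_{d-1}$. Given $z$, let $u,v\in\{\pm1\}$ have law $\frac14\big(1+\frac12uv\prod_i z_i\big)$. This distribution is $(\gamma/2)$-positive. Let both DAGs contain all edges $z_i\to u$ and $z_i\to v$, and let them orient $uv$ oppositely.

The intervention $\mathrm{do}(z=\mathbf 1,u=1)$ has divergence $\gamma^{-(d-1)}w_{uv}$. So $K\ge(2\alpha)^{-(d-1)}$ for $\alpha\le1/4$, and positivity cannot be dropped. The intervention $\mathrm{do}(z_1=0,u=1)$ cuts $uv$ but has divergence zero. So the lower bound fails for fixed values.

### 2.3 Generalizing without a Margin

As in Bhattacharyya et al. [2026], the learner knows $P$ and the partially directed graph (CPDAG) $C$ that represents the MEC. We write $\mathsf{EXT}(C)$ for the DAGs in this class and assume that they have indegree at most $d$. One of them is the true DAG $G^*$.

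In round $r=1,\dots,T$, an adversary who sees the past chooses a randomized intervention $(I_r,q_r)$. The learner receives $I_r$ and a sample $x^{(r)}\sim P_{G^*,I_r,q_r}$. At the end it draws $\widehat D\in\mathsf{EXT}(C)$ with probability proportional to

$$W(D)=\prod_{r=1}^T\prod_{v\notin I_r}P\big(x^{(r)}_v\mid x^{(r)}_{\mathsf{Pa}_D(v)}\big)^{1/2}.$$

This is the last iterate of their RWM algorithm with learning rate $1/2$. Their Theorems 3.1 and 3.2 draw it in polynomial time for fixed $d$.

Let $N_e$ be the number of rounds whose target cuts $e$. For a target $I'$, let $N(I')$ be the least $N_e$ over the undirected edges of $C$ cut by $I'$, or $\infty$ if there are none.

**Theorem 2.3 (Margin-Free Generalization).** *There is $K'=K'(d,\alpha)$ such that, for $\alpha$-positive $P$ and $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. For every $\varepsilon\in(0,1]$ and every fixed intervention $(I',q')$,*

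$$N(I')\ge\frac{K'}{\varepsilon}\log\frac{|\mathsf{EXT}(C)|}{\delta}\quad\Longrightarrow\quad d_{\mathrm{KL}}\big(P_{G^*,I',q'}\,\|\,P_{\widehat D,I',q'}\big)\le\varepsilon .$$

Suppose that the targets are i.i.d. and cut each undirected edge with probability at least $\lambda$. Since $|\mathsf{EXT}(C)|\le2^{nd}$, a Chernoff bound shows that

$$T=O_{d,\alpha}\Big(\frac{n+\log(1/\delta)}{\lambda\,\varepsilon}\Big)$$

samples suffice for all interventions at once. Compared with Theorem 2.3 of Bhattacharyya et al. [2026], this removes the margin and the covariate shift constant, and it improves $\varepsilon^{-2}$ to $\varepsilon^{-1}$. In exchange we assume positivity and randomized training values, and our constant grows quickly with $d$.

**Theorem 2.4 (Lower Bound).** *Let $M$ be a set of undirected edges of $C$ that lie in distinct undirected components. Fix training targets $I_1,\dots,I_T$ with uniform values, and a fixed intervention $(I',q')$ that cuts every edge of $M$. There is a binary $\frac14$-positive $P$, Markov to the DAGs of $\mathsf{EXT}(C)$, with the following property. For every learner that outputs a distribution $\widehat Q$, some $G^*\in\mathsf{EXT}(C)$ has*

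$$\mathbb E\,d_{\mathrm{KL}}\big(P_{G^*,I',q'}\,\|\,\widehat Q\big)\ge\frac1{64}\sum_{e\in M}\frac1{\max(1,N_e)} .$$

Taking a single edge shows that the dependence on $N(I')$ is necessary in every CPDAG. For a perfect matching with all $N_e=N\ge1$, the bound is $n/(128N)$, which has order $\log|\mathsf{EXT}(C)|/N$. So the factor $\log|\mathsf{EXT}(C)|$ is also necessary in the worst case.

### 2.4 Beyond a Single Equivalence Class

We now let the two causal networks have different skeletons and different observational distributions.

**Theorem 2.5 (Polynomial Transfer).** *Let $\mathcal M,\mathcal M'$ be causal Bayesian networks on $[k]^n$. Suppose that in each of them every table entry is at least $\alpha$ and every vertex has at most $d$ neighbors. Let $\mathcal V$ be a family of targets that contains $\varnothing$ and cuts every pair of vertices. Suppose that the networks are within total variation distance $\varepsilon$ under each $I\in\mathcal V$ with uniform values. Then under every fixed intervention they are within total variation distance $576\,\alpha^{-2d^2-1}n^5\varepsilon$.*

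The proof moves backward along a causal order of $\mathcal M$. A direct induction would multiply the error at every vertex. We show that errors from later vertices enter only quadratically after averaging.

**Organization of the paper.** Section 3 reduces Theorem 2.1 to a statement about interval graphs. Section 4 lists open questions. All proofs are in the appendix.

## 3 Markov equivalent DAGs as opposite sweeps

**Sweeps.** A *sweep* of a set $A$ is a sequence of *bags* $\varnothing=V_0,V_1,\dots,V_L=\varnothing$ in which step $l$ obtains $V_l$ from $V_{l-1}$ by adding or removing one vertex. Each $v\in A$ is added once, at step $a_v$, and removed once, at step $b_v$. This is the familiar notion of a nice path decomposition.

The *forward DAG* gives $v$ the parents $V_{a_v-1}$, and the *backward DAG* gives it the parents $V_{b_v}$. In both, two vertices are adjacent exactly when their intervals $[a_v,b_v]$ meet. Neither has a v-structure, so they are Markov equivalent. The reversed edges are the *crossing pairs* $e=(t,s)$, defined by $a_t<a_s<b_t<b_s$.

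**Blocks.** Given Markov equivalent $G$ and $D$, a *block* is a connected component of the graph on $[n]$ formed by the reversed edges.

**Theorem 3.1 (Structure).** *All vertices of a block $A$ have the same set $Z_A$ of parents outside $A$, in both DAGs. The blocks can be ordered so that each $Z_A$ lies in earlier blocks. Each block $A$ has a sweep whose forward DAG is $G[A]$ and whose backward DAG is $D[A]$.*

**The Two Laws of a Sweep.** Take a sweep with bags of size at most $d+1$. Let $R$ be a distribution with $R(x_v\mid x_S)\ge\alpha$ whenever $v\notin S$ and $S\cup\{v\}$ lies in a bag. Given $(I,q)$, let $\kappa(v\mid S)$ be $q_v(x_v)$ for $v\in I$ and $R(x_v\mid x_S)$ otherwise. The forward and backward laws are

$$F=\prod_v\kappa(v\mid V_{a_v-1}),\qquad B=\prod_v\kappa(v\mid V_{b_v}).$$

For a crossing pair $e=(t,s)$, put $S_e=V_{a_s-1}\cap V_{b_t}$ and

$$\rho_e=\frac{R(x_s,x_t\mid x_{S_e})}{R(x_s\mid x_{S_e})\,R(x_t\mid x_{S_e})},\qquad g_e=\big(\mathbb 1[t\in I]-\mathbb 1[s\in I]\big)\log\rho_e .$$

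We write $\|\cdot\|$ for the supremum norm.

**Theorem 3.2 (One Sweep).** *There are constants $c_1\le\alpha^{-O(d^2)}$ and $c_2\le\alpha^{-O(d^3)}$ such that:*

*(a) for fixed or randomized $(I,q)$, we have $d_{\mathrm{KL}}(F\|B)\le c_1\sum_e\|g_e\|^2$;*

*(b) for randomized $(I,q)$, we have $\sum_e\|g_e\|^2\le c_2\,d_{\mathrm{KL}}(F\|B)$.*

Both laws are Markov chains on the bags, and their log-ratio telescopes, as entropy production does in Crooks [1999]. The chains need not mix, because a vertex can stay in the bag for a long time. For (a), we split a stretch of the sweep into pieces over which everything except the persistent vertices is replaced. The chain mixes from piece to piece given the persistent vertices. Inside a piece one more vertex persists, so the recursion has depth $O(d)$. For (b), we isolate $g_e$ by a mixed difference in $x_s$ and $x_t$. We then use (a) to control the crossings that occur while both $s$ and $t$ are in the bag.

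## 4 Conclusion and Open Questions

For positive networks of bounded indegree, the cuts that decide whether an experiment can distinguish two Markov equivalent DAGs also determine how well it does so. Prediction of unseen interventions therefore does not require recovery of the graph.

- **The Constant:** For $\alpha\le1/4$, the best $K$ lies between $(2\alpha)^{-(d-1)}$ and $\alpha^{-O(d^3)}$. Is it $\alpha^{-\Theta(d)}$?
- **Unknown Skeletons:** Can the factor $n^5$ in Theorem 2.5 be removed, and does bounded indegree suffice there?

# Appendix

## A Additional Preliminaries

Two DAGs are Markov equivalent, meaning that the same distributions factorize along them, exactly when they have the same skeleton and v-structures [Verma and Pearl, 1990]. We write $Q_Y$ for the marginal of $Q$ on a set $Y$, and we put $\beta=\alpha^{d+1}$. We use three standard facts.

**(F1)** Suppose variables are generated one at a time, and each value always has conditional probability at least $\gamma$. Then every assignment to any $r$ of them has probability at least $\gamma^r$.

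**(F2)** If all entries of $Q$ and $Q'$ are at least $\gamma$, then
$$\|\log(Q/Q')\|\le\gamma^{-1}d_{\mathrm{TV}}(Q,Q')\le\gamma^{-1}\sqrt{d_{\mathrm{KL}}(Q\|Q')/2}.$$

**(F3)** If $\|\log(Q/Q')\|\le\eta$, then $d_{\mathrm{TV}}(Q,Q')\le\eta$ and $d_{\mathrm{KL}}(Q\|Q')\le\eta^2/2$.

The second step in (F2) is Pinsker's inequality. The KL bound in (F3) follows from Hoeffding's lemma and $\mathbb E_Q\,e^{-\log(Q/Q')}=1$.

## B Proof of Theorem 3.1

We begin with an observation.

$(*)$ *If $z\to v$ in both DAGs and $uv$ is reversed, then $z\to u$ in the DAG that contains $v\to u$.*

Indeed, $z$ and $u$ are adjacent, since otherwise $z\to v\leftarrow u$ would be a v-structure of only one DAG. Acyclicity gives the direction.

**Outside parents.** If $z$ is outside the block in $(*)$, then $zu$ is not reversed, so $z\to u$ in both DAGs. By connectivity, $z$ is a parent of the whole block. Ordering the blocks by their first vertices in a topological order of $G$ then puts each $Z_A$ in earlier blocks.

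**No v-structures inside a block.** Suppose that $y\to v\leftarrow z$ is a v-structure inside $A$. It belongs to both DAGs. If $uv$ is reversed, then by $(*)$ the v-structure $y\to u\leftarrow z$ occurs in one DAG, and hence in both. By connectivity every vertex of $A$ is a child of $y$, including $y$ itself. This is impossible.

**Constructing the sweep.** We work in $G[A]$ and $D[A]$. Partition $A$ into the removed vertices $O$, the current bag $V$, and the vertices $N$ not yet added. We allow two moves:

- add $s\in N$ if $\mathsf{Pa}_G(s)=V$;
- remove $t\in V$ if $\mathsf{Pa}_D(t)=V\setminus\{t\}$ and $t$ has no neighbor in $N$.

These moves preserve four properties. The bag $V$ is a clique. No edge joins $O$ to $N$. Edges between $V$ and $N$ point into $N$ in $G$. Edges between $V$ and $O$ point into $O$ in $D$.

It suffices to find a move whenever $O\neq A$. If $V=\varnothing$, add a source of $G[N]$. Otherwise let $t$ be the last vertex of the clique $V$ in $D$.

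*Case 1: $t$ has a $D$-parent in $N$.* This parent is adjacent to all of $V$, because there are no v-structures. Among the vertices of $N$ adjacent to all of $V$, let $s$ be first in a topological order of $G$. Then $V\subseteq\mathsf{Pa}_G(s)$. Any other $G$-parent of $s$ would lie in $N$ and be adjacent to all of $V$, contrary to the choice of $s$. So $s$ can be added.

*Case 2: $t$ has no $D$-parent in $N$.* Then $\mathsf{Pa}_D(t)=V\setminus\{t\}$. Let $X$ be the set of proper descendants of $t$ in $D[V\cup N]$. It is a subset of $N$ that contains every neighbor of $t$ in $N$. We show that $X$ is empty, so that $t$ can be removed.

Otherwise, by connectivity, a reversed edge joins some $x\in X$ to some $y\notin X$, and $y\in V\cup N$. This edge must be $y\to x$ in $D$, so it is $x\to y$ in $G$. Hence $y\in N$. Take a directed path $t=x_0\to\dots\to x_r=x$ in $D[V\cup N]$. If $y\to x_l$ in $D$ with $l\ge1$, then $y$ is adjacent to $x_{l-1}$, and $y\to x_{l-1}$ because $y\notin X$. Descending along the path gives $y\to t$ in $D$, a contradiction. $\square$

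## C The Cut Formula

For a fixed intervention, restrict the alphabet of each $v\in I$ to its assigned value. Then all kernels $\kappa$ are at least $\alpha$, for either kind of intervention.

### C.1 The Log-Likelihood Ratio

On each bag define the distribution

$$\pi_l=\prod_{v\in V_l}\kappa\big(v\mid\{u\in V_l:a_u<a_v\}\big).$$

For $i\le j$, define two distributions on $V_i\cup\dots\cup V_j$ and their divergence:

$$F_{ij}=\pi_i\prod_{i<a_v\le j}\kappa(v\mid V_{a_v-1}),\qquad B_{ij}=\pi_j\prod_{i<b_v\le j}\kappa(v\mid V_{b_v}),\qquad \Phi(i,j)=d_{\mathrm{KL}}(F_{ij}\|B_{ij}).$$

Thus $F=F_{0L}$ and $B=B_{0L}$.

**Lemma C.1.** *$\log(F_{ij}/B_{ij})$ is the sum of $g_e$ over the crossing pairs $e=(t,s)$ with $i<b_t\le j$.*

*Proof.* The ratio is the product of the ratios $F_{l-1,l}/B_{l-1,l}$ for $i<l\le j$. If step $l$ adds a vertex, its ratio is $1$. If step $l$ removes $t$, its ratio is $\pi_{l-1}/\big(\pi_l\,\kappa(t\mid V_l)\big)$.

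To pass from the numerator to the denominator, move $t$ to the end of the order on $V_{l-1}$ by adjacent swaps. It passes exactly those $s$ for which $e=(t,s)$ is crossing. When it passes $s$, the vertices before the pair form $S_e$. Checking the four cases for membership in $I$ gives

$$\kappa(t\mid S_e)\,\kappa(s\mid S_e\cup\{t\})=\exp(g_e)\,\kappa(s\mid S_e)\,\kappa(t\mid S_e\cup\{s\}).$$

Multiplying these identities proves the lemma. $\square$

Each swap is a covered edge reversal in the sense of Chickering [1995].

### C.2 The Upper Bound for a Sweep

Put $\Gamma=2\beta^{-2}$.

**Lemma C.2 (Gluing).** *Let $i_0\le\dots\le i_M$. Suppose that a set $H$ lies in every $V_{i_m}$, that all $\pi_{i_m}$ have the same marginal on $H$, and that $V_{i_{m-1}}\cap V_{i_m}=H$ for $1<m<M$. Then*

$$\Phi(i_0,i_M)\le\Gamma\sum_{m=1}^M\Phi(i_{m-1},i_m).$$

*For $M\le2$ the hypotheses always hold with $H=\varnothing$.*

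*Proof.* Write $F^m,B^m,\Phi_m$ for the objects of the window $(i_{m-1},i_m)$, and write $\pi^m=\pi_{i_m}$. Let $\phi^m$ be the marginal of $F_{i_0i_M}$ on $V_{i_m}$. Put $\zeta_m=\|\phi^m-\pi^m\|_1$, so that $\zeta_0=0$.

*Errors in the marginals.* Let $\Lambda_m$ be the forward transition kernel from $V_{i_{m-1}}$ to $V_{i_m}$, so $\phi^m=\phi^{m-1}\Lambda_m$. The marginals of $F^m$ and $B^m$ on $V_{i_m}$ are $\pi^{m-1}\Lambda_m$ and $\pi^m$. By Pinsker's inequality, their $\ell_1$ distance is at most $\sqrt{2\Phi_m}$.

Let $1<m<M$. The kernel $\Lambda_m$ preserves $x_H$. By (F1), it gives each assignment to $V_{i_m}\setminus H$ probability at least $\beta$. The signed measure $\phi^{m-1}-\pi^{m-1}$ has mass zero on each value of $x_H$. Doeblin's contraction, applied for each such value, shows that $\Lambda_m$ multiplies its $\ell_1$ norm by at most $1-\beta$. Hence, for $m<M$,

$$\zeta_m\le\sum_{l\le m}(1-\beta)^{m-l}\sqrt{2\Phi_l}.\tag{1}$$

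*The divergence.* Under $F^m$, the conditional mean of $\log(F^m/B^m)$ given the bag $V_{i_{m-1}}$ is $u_m+h_m$. Here $u_m$ is the log-ratio of the marginals of $F^m$ and $B^m$ on that bag, and $h_m\ge0$ is their conditional KL divergence. The conditional mean is the same under $F_{i_0i_M}$. We have

$$\langle\pi^{m-1},u_m\rangle+\langle\pi^{m-1},h_m\rangle=\Phi_m,$$

with both terms nonnegative. By (F1) and (F2), $\phi^{m-1}\le\beta^{-1}\pi^{m-1}$ and $\|u_m\|\le\beta^{-1}\sqrt{\Phi_m/2}$. Therefore

$$\langle\phi^{m-1},u_m+h_m\rangle\le\beta^{-1}\Big(\Phi_m+\zeta_{m-1}\sqrt{\Phi_m/2}\Big).$$

By Lemma C.1, the left sides sum to $\Phi(i_0,i_M)$. Using (1) and $2\sqrt{\Phi_l\Phi_m}\le\Phi_l+\Phi_m$, we get

$$\Phi(i_0,i_M)\le\beta^{-1}\Big(\sum_m\Phi_m+\sum_{l<m}(1-\beta)^{m-1-l}\sqrt{\Phi_l\Phi_m}\Big)\le\beta^{-1}(1+\beta^{-1})\sum_m\Phi_m .\qquad\square$$

**Proof of Theorem 3.2(a).** We prove by induction on $r$ that

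$$|V_i\cap V_j|\ge d+2-r\quad\Longrightarrow\quad\Phi(i,j)\le\Gamma^{3r}\sum_{i<l\le j}\Phi(l-1,l).\tag{2}$$

The case $r=0$ is vacuous, and $\Phi(i,i)=0$. Let $r\ge1$, $i<j$ and $H=V_i\cap V_j$. Set $i_0=i$. Let $i_m$ be the least $l>i_{m-1}$ such that $V_{i_{m-1}}\cap V_l=H$ or $l=j$, and stop when $i_M=j$. We apply Lemma C.2 at three levels.

1. The window $(i_{m-1},i_m-1)$ either has no steps or has end bags that share more than $|H|$ vertices. So the induction hypothesis bounds its divergence. Gluing on the last step bounds $\Phi(i_{m-1},i_m)$ as in (2), with the factor $\Gamma^{3r-2}$.
2. If $M\ge2$, then $V_i\cap V_{i_1}=H$. For $i_1\le l\le j$, every vertex of $V_l\setminus H$ was therefore added after all of $H$. So these $\pi_l$ have the same marginal on $H$. Lemma C.2 applies to $i_1,\dots,i_M$ and bounds $\Phi(i_1,j)$ with the factor $\Gamma^{3r-1}$.
3. Gluing $(i,i_1)$ to $(i_1,j)$ gives (2).

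Now take $r=d+2$ and $(i,j)=(0,L)$. A step that adds a vertex has $\Phi(l-1,l)=0$. A step that removes $t$ involves at most $d$ crossing pairs $(t,s)$. By Lemma C.1 and (F3), it has $\Phi(l-1,l)\le d\sum_s\|g_{(t,s)}\|^2$. This proves (a) with $c_1=d\,\Gamma^{3(d+2)}$. $\square$

### C.3 The Lower Bound for a Sweep

Now let $(I,q)$ be randomized. By Markov equivalence, $B$ also factorizes along the forward DAG. So $d_{\mathrm{KL}}(F\|B)=\sum_v\xi_v$, where

$$\xi_v=\mathbb E_F\,d_{\mathrm{KL}}\big(F(X_v\mid X_{V_{a_v-1}})\,\|\,B(X_v\mid X_{V_{a_v-1}})\big).$$

For a crossing pair $e=(t,s)$, let $J_e=[a_s,b_t]$ and $H_e=S_e\cup\{s,t\}$. The function $g_e$ depends only on $x_{H_e}$. The set $H_e$ consists of the vertices whose intervals contain $J_e$. In particular, $s,t\in H_f$ exactly when $J_f\subseteq J_e$.

**Lemma C.3.** *With $c_3=32d\beta^{-5}c_1$, every crossing pair $e$ satisfies*

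$$\|g_e\|^2\le c_3\Big(\sum_{v:\,a_v\in J_e}\xi_v+\sum_{f:\,J_f\subsetneq J_e}\|g_f\|^2\Big).$$

*Proof.* Assume that $I$ cuts $e=(t,s)$, since otherwise $g_e=0$. Put $i=a_s$, $j=b_t-1$, $U=V_i\cup\dots\cup V_j$ and $Y=V_i\cup V_j$. Call a crossing pair $f$ *inner* if $J_f\subseteq[i+1,j]$. Call it a *side* pair if $J_f\subsetneq J_e$ and it is not inner. A side pair has the form $(t,s')$ or $(t',s)$, so there are at most $2d-2$ of them. Write

$$\kappa^+=\prod_{i<a_v\le j}\kappa(v\mid V_{a_v-1}),\qquad\kappa^-=\prod_{i<b_v\le j}\kappa(v\mid V_{b_v}).$$

*Step 1: a pair of laws controlled by the $\xi_v$.* On $U$, consider

$$\widetilde F=B_{V_{i-1}}\,\kappa(s\mid V_{i-1})\,\kappa^+\qquad\text{and}\qquad B_U=B_{V_{j+1}}\,\kappa(t\mid V_{j+1})\,\kappa^-.$$

They agree on $V_{i-1}$. Expand $B_U$ along the forward DAG and apply the chain rule. Every parent assignment has $F$-probability at least $\beta$, so

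$$d_{\mathrm{KL}}(\widetilde F\|B_U)\le\beta^{-1}\sum_{a_v\in J_e}\xi_v.\tag{3}$$

*Step 2: a pair of laws controlled by the inner pairs.* Build a new sweep of $U$ in three phases. First add the vertices of $V_i$ in decreasing order of $b_v$. Then perform the original steps $i+1,\dots,j$. Finally remove the vertices of $V_j$ in the reverse of the order in which the new sweep added them. Each new bag lies in an original bag, so Theorem 3.2(a) applies to it.

Consider a crossing pair $(t',s')$ of the new sweep. The vertex $t'$ is not removed in the last phase, because $s'$ would then be removed before it. The vertex $s'$ is not added in the first phase, because then $b_{s'}<b_{t'}\le j$. So the addition of $s'$ and the removal of $t'$ both occur in the middle phase, where the bags are unchanged. Hence the crossing pairs of the new sweep are exactly the inner pairs, with the same sets $S_f$. Its laws $F',B'$ satisfy

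$$\log\frac{F'}{B'}=\sum_{f\text{ inner}}g_f,\qquad d_{\mathrm{KL}}(F'\|B')\le c_1\sum_{f\text{ inner}}\|g_f\|^2.\tag{4}$$

*Step 3: the difference involves few variables.* The law $F'$ is $\kappa^+$ times a distribution on $V_i$, and $B'$ is $\kappa^-$ times a distribution on $V_j$. So $\widetilde F/F'$ and $B_U/B'$ depend only on $x_Y$. Each therefore equals the corresponding ratio of marginals on $Y$, and

$$\Theta:=\log\frac{\widetilde F}{B_U}-\log\frac{F'}{B'}=\log\frac{\widetilde F_Y}{B_Y}-\log\frac{F'_Y}{B'_Y}.$$

All four marginals have entries at least $\beta^2$, by (F1). By (F2) and data processing,

$$\|\Theta\|\le\beta^{-2}\Big(\sqrt{d_{\mathrm{KL}}(\widetilde F\|B_U)}+\sqrt{d_{\mathrm{KL}}(F'\|B')}\Big).\tag{5}$$

*Step 4: isolating $g_e$.* Write $\equiv$ for equality up to a function free of $x_s$ plus a function free of $x_t$. Steps before $a_s$ do not involve $x_s$, and steps after $b_t$ do not involve $x_t$. Also $s\notin V_{i-1}$ and $t\notin V_{j+1}$. With Lemma C.1, this gives

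$$\log\frac{\widetilde F}{B_U}\equiv\log\frac FB=\sum_fg_f\equiv\sum_{J_f\subseteq J_e}g_f .$$

By (4), $g_e\equiv\Theta-\sum_{f\text{ side}}g_f$. The right side has norm at most $\eta:=\|\Theta\|+\sum_{f\text{ side}}\|g_f\|$.

Fix all coordinates except $x_s$ and $x_t$, and let $p(y,z)=R(x_s=y,x_t=z\mid x_{S_e})$. A mixed difference in these two coordinates annihilates the functions discarded by $\equiv$. Hence

$$\Big|\log\frac{p(y,z)\,p(y',z')}{p(y,z')\,p(y',z)}\Big|\le4\eta\quad\text{for all }y,y',z,z'.$$

Since

$$\rho_e(y,z)=\frac{\sum_{y',z'}p(y,z)\,p(y',z')}{\sum_{y',z'}p(y,z')\,p(y',z)},$$

we get $\|g_e\|\le4\eta$. By (5), $\eta$ is bounded by a sum of at most $2d$ terms. Squaring, and applying Cauchy–Schwarz with (3) and (4), proves the lemma. $\square$

**Proof of Theorem 3.2(b).** If $a_v\in J_e$, then both endpoints of $e$ lie in $V_{a_v}$. So each $\xi_v$ appears in Lemma C.3 for at most $\binom{d+1}2\le d^2$ pairs $e$.

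If $J_f\subsetneq J_e$, then $H_e\subseteq H_f$. The inclusion is strict, because one endpoint of $f$ has an interval that does not contain $J_e$. So each $f$ appears on the right side for at most $d^2$ pairs $e$, all with $|H_e|<|H_f|$.

Let $\Sigma_h=\sum_{|H_e|\ge h}\|g_e\|^2$. Summing Lemma C.3 gives

$$\Sigma_h\le d^2c_3\big(d_{\mathrm{KL}}(F\|B)+\Sigma_{h+1}\big),\qquad\Sigma_{d+2}=0 .$$

After $d$ iterations we obtain $\Sigma_2\le c_2\,d_{\mathrm{KL}}(F\|B)$ with $c_2=(2d^2c_3)^d$. $\square$

### C.4 Proof of Theorem 2.1

For a block $A$ and an assignment $z$ to $Z_A$, take the sweep from Theorem 3.1 and let $R=P(X_A=\cdot\mid z)$. Each bag together with $Z_A$ has at most $d+1$ vertices, so the hypotheses of Theorem 3.2 hold. Let $F^{A,z},B^{A,z}$ be the two laws. The chain rule over blocks gives

$$d_{\mathrm{KL}}(P_{G,I,q}\|P_{D,I,q})=\sum_A\sum_zP_{G,I,q}(X_{Z_A}=z)\;d_{\mathrm{KL}}(F^{A,z}\|B^{A,z}).\tag{6}$$

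For a reversed edge $e=(t,s)$ in $A$, we have $\mathsf{Pa}_G(s)\cap\mathsf{Pa}_D(t)=S_e\cup Z_A$. Let $m_e=\max_z\|\log\rho_e\|$, taken over the full alphabets. The weight $w_e$ is the KL divergence between two distributions on $H_e\cup Z_A$ whose ratio is $\rho_e$ and whose entries are at least $\beta$. So (F2) and (F3) give

$$w_e\le m_e^2\le\beta^{-2}w_e .$$

By Theorem 3.2(a), the sum (6) is at most $c_1\beta^{-2}\,\mathrm{cut}(I)$. For a randomized intervention, each $z$ has probability at least $\beta$. By Theorem 3.2(b), the sum (6) is then at least $\beta c_2^{-1}\mathrm{cut}(I)$. Take $K=\max(c_1\beta^{-2},c_2\beta^{-1})$. $\square$

## D Generalization to Unseen Interventions

### D.1 The Upper Bound

Write $d_H^2(Q,Q')=1-\sum_x\sqrt{Q(x)Q'(x)}$. The next estimate is similar to those used for balanced networks by Canonne et al. [2017].

**Lemma D.1.** *In the setting of Theorem 2.1, let $Q=P_{G,I,q}$ and $Q'=P_{D,I,q}$ with $(I,q)$ randomized. Then $d_H^2(Q,Q')\ge c_4\min(1,\mathrm{cut}(I))$, where $c_4=\beta^{d+1}/(16K)$.*

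*Proof.* Both laws factorize along $G$, with kernels at least $\beta$ by (F1). Let $h_v(y)$ be the squared Hellinger distance between their kernels at $v$ for the parent assignment $y$. Let $\omega$ be the network on $G$ whose kernels are the normalized geometric means of these kernels. Its kernels are also at least $\beta$.

Put $S=\sum_vh_v(X_{\mathsf{Pa}_G(v)})$ and $\bar S=\sum_v\max_yh_v(y)$. Then $0\le S\le\bar S$, and (F1) gives $\mathbb E_\omega S\ge\beta^d\bar S$. By concavity of $1-e^{-S}$,

$$d_H^2(Q,Q')=1-\mathbb E_\omega\prod_v(1-h_v)\ge\mathbb E_\omega(1-e^{-S})\ge\beta^d(1-e^{-\bar S})\ge\tfrac12\beta^d\min(1,\bar S).$$

Distributions with entries at least $\beta$ satisfy $d_{\mathrm{KL}}\le\chi^2\le8d_H^2/\beta$. Applying this to each kernel gives $d_{\mathrm{KL}}(Q\|Q')\le8\bar S/\beta$. Theorem 2.1 finishes the proof. $\square$

**Proof of Theorem 2.3.** We first use the standard argument for tempered posteriors [Zhang, 2006]. Let $h_r(D)=d_H^2(P_{G^*,I_r,q_r},P_{D,I_r,q_r})$. For each $D$, conditioning round by round shows that

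$$\frac{W(D)}{W(G^*)}\prod_{r=1}^T\big(1-h_r(D)\big)^{-1}$$

has mean $1$. Given the data, $\widehat D=D$ has probability at most $W(D)/W(G^*)$. Hence $\mathbb E\exp\big(\sum_rh_r(\widehat D)\big)\le|\mathsf{EXT}(C)|$. By Markov's inequality, with probability at least $1-\delta$,

$$\sum_rh_r(\widehat D)\le\log\big(|\mathsf{EXT}(C)|/\delta\big).\tag{7}$$

Assume (7), and use the weights of the pair $(G^*,\widehat D)$. Let $w=\mathrm{cut}(I')$. If $w=0$, Theorem 2.1 gives divergence zero. Otherwise let $w^{(r)}\le w$ be the weight of the reversed edges cut by both $I'$ and $I_r$. Reversed edges are undirected in $C$, so $\sum_rw^{(r)}\ge N(I')\,w$. By Lemma D.1,

$$\sum_rh_r(\widehat D)\ge c_4\sum_r\min(1,w^{(r)})\ge c_4\sum_r\frac{w^{(r)}}{w}\min(1,w)\ge c_4N(I')\min(1,w).$$

With $K'=2K/c_4$, the assumption on $N(I')$ and (7) give $\min(1,w)\le\varepsilon/(2K)<1$. So $Kw\le\varepsilon$, and the upper bound of Theorem 2.1 completes the proof. $\square$

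### D.2 Proof of Theorem 2.4

Use the alphabet $\{\pm1\}$ and let $\theta_e^2=1/(4\max(1,N_e))$. Define

$$P(x)=2^{-n}\prod_{e=uv\in M}(1+\theta_ex_ux_v).$$

This distribution is $\frac14$-positive and is Markov to every DAG in $\mathsf{EXT}(C)$. Undirected components of a CPDAG can be oriented independently, and every undirected edge takes both directions [Andersson et al., 1997]. So we may draw $G^*$ from a prior under which the directions of the edges of $M$ are independent and uniform.

Different edges of $M$ produce independent data. A round that does not cut $e=uv$ says nothing about its direction. A round that cuts $e$ gives $(x_u,x_v)$ the law $(1+\theta_ex_ux_v)/4$ under one direction and the uniform law under the other. Their KL divergence in either order is at most $\theta_e^2$. The two laws of all data on $e$ thus have divergence at most $1/4$, and total variation distance at most $1/2$.

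The posterior on the directions is a product. The Bayes-optimal prediction under KL loss is the posterior mean of $P_{G^*,I',q'}$, so it is also a product, and its risk is a sum over $M$.

Under $(I',q')$, the free endpoint of $e$ has one of two means $m$, which differ by $\theta_e$. The two-point bound gives $\mathbb E(m-\widehat m)^2\ge\frac14\theta_e^2(1-\frac12)$ for every estimate $\widehat m$. By Pinsker's inequality, the loss at this endpoint is at least $(m-\widehat m)^2/2$. So $e$ contributes at least $\theta_e^2/16$ to the Bayes risk, and the Bayes risk is at most the worst-case risk. $\square$

## E Proof of Theorem 2.5

We may assume $\varepsilon>0$, since the case $\varepsilon=0$ follows by taking a limit. Let $p_v,p'_v$ be the kernels of the two networks. Under any intervention on $I$, their log-likelihood ratio is $\ell_I=\sum_{v\notin I}\log(p_v/p'_v)$.

**From total variation to pointwise bounds.** Let $I\in\mathcal V$, and let $x,x'$ differ only at $v$. Let $Y$ consist of $v$ and its Markov blankets in both graphs, so $|Y|\le2d^2+1$. In either intervened network, the ratio of the probabilities of $x$ and $x'$ can be computed from the marginal on $Y$. By (F1) and (F2),

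$$|\ell_I(x)-\ell_I(x')|\le2\alpha^{-2d^2-1}\varepsilon .$$

Since $\min\ell_I\le0\le\max\ell_I$, we obtain $\|\ell_I\|\le\varepsilon_0:=2n\alpha^{-2d^2-1}\varepsilon$.

**Reduction to one distribution.** Let $P$ be the observational law of $\mathcal M$, and number the vertices in a causal order of $\mathcal M$. Fix a causal order of $\mathcal M'$, and let $R_v$ be the set of predecessors of $v$ in it. For $0\le s\le n$, define

$$\ell^s_I=\sum_{v\le s,\;v\notin I}\log\frac{P(x_v\mid x_{[v-1]})}{P(x_v\mid x_{R_v\cap[s]})}.$$

The bound $\|\ell_\varnothing\|\le\varepsilon_0$ passes to marginals, so $\|\log(p'_v/P(x_v\mid x_{R_v}))\|\le2\varepsilon_0$. Thus $\|\ell_I-\ell_I^n\|\le2n\varepsilon_0$ for every $I$, and

$$\|\ell^n_I\|\le\varepsilon_1:=3n\varepsilon_0\quad\text{for }I\in\mathcal V.\tag{8}$$

The chain rule gives $\ell^s_\varnothing=0$, so $\ell^s_{[n]\setminus I}=-\ell^s_I$. We may therefore close $\mathcal V$ under complements and keep (8). For $t<s$, put

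$$\rho_{st}=\frac{P(x_t\mid x_{R_t\cap[s]})}{P(x_t\mid x_{R_t\cap[s-1]})}.$$

Then

$$\ell_I^s-\ell_I^{s-1}=\pm\sum_{t<s:\ I\text{ cuts }\{s,t\}}\log\rho_{st}.\tag{9}$$

For $s\in I$ this is immediate, with the minus sign. The other case follows by taking complements.

**The induction.** Suppose that $96n^3\varepsilon_1\le1$, and let $\eta=8\varepsilon_1$. We prove by downward induction on $s$ that $\|\log\rho_{st}\|\le\eta$ for all $t<s$. Assume this for every $u>s$.

First we bound the conditional mean of $\log\rho_{ut}$ for $u>s$ and $t<u$. This function is zero unless $u\in R_t$. In that case, with $S=R_t\cap[u-1]$, Bayes' rule gives

$$\rho_{ut}=P(x_u\mid x_S,x_t)/P(x_u\mid x_S).$$

The mean of $\log\rho_{ut}$ under $P(x_u\mid x_S,x_t)$ is a KL divergence, so it lies in $[0,\eta^2/2]$ by (F3). The ratio $P(x_u\mid x_{[u-1]})/P(x_u\mid x_S,x_t)$ is the telescoping product of $\rho_{ut'}$ over those $t'<u$ with $t\in R_{t'}$. By (F3), these two laws of $x_u$ are within total variation distance $n\eta$. Hence

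$$\big|\mathbb E_P[\log\rho_{ut}\mid x_{[u-1]}]\big|\le\eta^2/2+2n\eta^2\le3n\eta^2 .$$

Sum (9) over the indices $u>s$ and take the conditional expectation given $x_{[s]}$. For $I\in\mathcal V$, (8) gives

$$\|\ell_I^s\|\le\varepsilon_1+\tfrac{n^2}2\cdot3n\eta^2=\varepsilon_1+96n^3\varepsilon_1^2\le2\varepsilon_1 .$$

Now fix $t<s$, and choose $I\in\mathcal V$ with $s\in I$ and $t\notin I$. The last bound says that

$$\prod_{v\le s,\,v\notin I}P(x_v\mid x_{R_v\cap[s]})$$

is within a factor $e^{\pm2\varepsilon_1}$ of a function free of $x_s$. Sum out the variables of $[s]\setminus I$ in reverse causal order of $\mathcal M'$. This shows that each initial partial product, in that causal order, has the same property.

Dividing two consecutive partial products shows that $P(x_t\mid x_{R_t\cap[s]})$ is within a factor $e^{\pm4\varepsilon_1}$ of a function free of $x_s$. The conditional $P(x_t\mid x_{R_t\cap[s-1]})$ is an average of it over $x_s$, so it is within the same factor of the same function. Hence $\|\log\rho_{st}\|\le8\varepsilon_1$, which completes the induction.

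**Conclusion.** Any target $I'$ cuts at most $n^2/4$ pairs. By (9),

$$\|\ell_{I'}\|\le2n^2\varepsilon_1+2n\varepsilon_0\le3n^2\varepsilon_1 .$$

By (F3), this bounds the total variation distance under every fixed intervention on $I'$. If instead $96n^3\varepsilon_1>1$, the distance is trivially at most $96n^3\varepsilon_1$. In both cases it is at most $96n^3\varepsilon_1=576\,\alpha^{-2d^2-1}n^5\varepsilon$. $\square$
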